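# A Note on Higher-Order Over-Smoothing for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-smoothing in graph neural networks is commonly proved by tracking the Dirichlet energy $\mathrm{tr}(X^T\tilde\Delta X)$, which activation functions cannot increase on a regular graph. We ask whether they can increase the higher-order energy $\mathrm{tr}(X^T\tilde\Delta^\alpha X)$ with $\alpha>1$. ReLU can. We show that Tanh, Sigmoid, GELU and SiLU, scaled to have Lipschitz constant one, cannot. This holds on cycles, tori and all other abelian Cayley graphs, for a range of $\alpha>1$ independent of the number of nodes. It gives a higher-order over-smoothing theorem and a bound on the Rayleigh quotient of deep nonlinear networks. It also shows that networks with these activations and a bounded product of weight norms are uniformly smoother than Lipschitz, at every depth and width. Finally, we determine exactly which activations admit no monotone quadratic energies other than Dirichlet energies.

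## 1 Introduction

A graph convolutional network (GCN) [1] alternates averaging over neighbors with a perceptron applied at each node. Repeated averaging makes the node embeddings alike, an effect known as over-smoothing [2]. Oono and Suzuki [3] proved that it occurs in ReLU networks with small weights. Cai and Wang [4] gave a short proof by following the Dirichlet energy through the averaging, the weights and the activation.

On regular graphs, the argument of [4] treats ReLU, Leaky ReLU, Tanh and Sigmoid alike, because it uses only their Lipschitz constants. It bounds the total energy, but does not say at which frequencies the energy lies. A higher power $\tilde\Delta^\alpha$ of the Laplacian would give such information. However, the associated energy has negative edge weights, and by the Beurling–Deny criterion [5] some 1-Lipschitz function must increase it.

The goal of this note is to show that the standard smooth activations escape this obstruction. Our contributions are as follows.

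- **Higher-order over-smoothing.** On every abelian Cayley graph of degree $d$, the energy bound of [4] holds at all orders $1<\alpha\le 1+c/\log(d+1)$, for a class of activations containing Tanh, Sigmoid, GELU and SiLU (Theorem 3.7). The constant $c>0$ depends only on the activation.

- **Regularity at every depth.** For these activations there is $\alpha>1$ such that the Chebyshev coefficients of any network satisfy $\sum_k k^{2\alpha}\|c_k\|^2\le\prod_h\|W_h\|_2^2$ (Corollary 3.9). Hence no finite bound on the product of norms suffices to approximate all 1-Lipschitz functions. For ReLU, the bound 1 suffices [6].

- **A classification.** Dirichlet energies are the only monotone quadratic energies of an activation exactly when a three-point inequality fails. This is also exactly when its norm-bounded networks approximate all 1-Lipschitz maps (Theorem 4.1).

## 2 Notation

Let $G$ be a $d$-regular graph on $N$ nodes, $d\ge1$, with adjacency matrix $A$. The propagation matrix is $P=(A+I)/(d+1)$, and the augmented normalized Laplacian is $\tilde\Delta=I-P$. Its eigenvalues lie in $[0,2)$. Let $\bar\lambda$ be the maximum of $(1-\lambda)^2$ over the nonzero eigenvalues $\lambda$.

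Activations act entrywise and are **scaled to have Lipschitz constant 1**. The scaling can be absorbed into the weights. An *MLP* is a composition of activations and affine maps $x\mapsto xW_h+b_h$, of any depth and widths. Its *gain* is $\prod_h\|W_h\|_2^2$. A GCN computes
$$X^{(l)}=\mathrm{MLP}_l(PX^{(l-1)}),$$
where $\mathrm{MLP}_l$ acts on each row and has gain $s_l$. This is the model of [4], with biases allowed. We write $\|X\|$ for the Frobenius norm, and $\lesssim,\gtrsim,\asymp$ for comparisons up to constant factors.

An *abelian Cayley graph* has a finite abelian group $\Gamma$ as its node set. It joins $x$ to $x+g$ for $g\in S$, where $S=-S\subset\Gamma\setminus\{0\}$ and $|S|=d$. Let $p_t$ be the law of a sum of $t$ independent uniform elements of $S\cup\{0\}$. The characters $\chi$ of $\Gamma$ are eigenvectors of $\tilde\Delta$, with eigenvalues
$$\lambda(\chi)=\tfrac12\,\mathbb E_{g\sim p_1}|1-\chi(g)|^2 .$$
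In particular, $\lambda(\chi^2)\le4\lambda(\chi)$. We write $\hat f(\chi)$ for the coefficients of $f$ in the orthonormalized basis of characters.

**Definition 2.1.** An activation $\sigma$ is *peaked* if it is real analytic, $|\sigma'|=1$ at exactly one point, $\limsup_{|x|\to\infty}|\sigma'(x)|<1$, and $x\sigma''(x)$ is bounded.

Tanh, Sigmoid, erf and arctan are peaked. So are GELU and SiLU. Before scaling, their second derivatives are positive functions times $2-x^2$ and $2-x\tanh(x/2)$, respectively. Their slopes therefore have one maximum $M>1$, one minimum $1-M$, and limits $0$ and $1$.

## 3 Main Result

An activation shortens each squared difference by some defect. The idea of the proof is that this defect is nearly the squared difference of a second signal, whose energy is nonnegative even though some edge weights are negative. A Hardy-type inequality controls the error.

**Definition 3.1.** The *energy of order $\alpha$* is $E_\alpha(X)=\mathrm{tr}(X^T\tilde\Delta^\alpha X)$. The Dirichlet energy is $E=E_1$. The *defect* of $\sigma$ is
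$$D(a,b)=(a-b)^2-(\sigma(a)-\sigma(b))^2\ge0 .$$

For $1<\alpha<2$, the binomial series and its value at $z=1$ give
$$(1-z)^\alpha=\alpha(1-z)-\sum_{t\ge2}a_t(1-z^t),\qquad a_t=(-1)^t\binom\alpha t>0,\quad |z|\le1 .$$
Here $a_2\le\alpha-1$, and Bernoulli's inequality gives $a_{t+1}/a_t=1-\frac{1+\alpha}{t+1}\le(\frac t{t+1})^{1+\alpha}$. Hence
$$a_t\le8(\alpha-1)\,t^{-1-\alpha}.\tag{1}$$
On an abelian Cayley graph, put $\mu=\sum_{t\ge2}a_tp_t$. Substituting $z=P$, we get for every scalar signal $u$
$$E_\alpha(u)=\frac12\sum_{k\in\Gamma}\big(\alpha p_1(k)-\mu(k)\big)\sum_{x\in\Gamma}\big(u(x)-u(x+k)\big)^2.\tag{2}$$

We now treat the parts of a layer in turn. The linear parts behave as in [4].

**Lemma 3.2.** *For $\alpha>0$, we have $E_\alpha(PX)\le\bar\lambda E_\alpha(X)$ and $E_\alpha(XW+\mathbf 1b)\le\|W\|_2^2E_\alpha(X)$.*

*Proof.* For the first inequality, expand $X$ in eigenvectors of $\tilde\Delta$. For the second, use $E_\alpha(X)=\|\tilde\Delta^{\alpha/2}X\|^2$ and $\tilde\Delta\mathbf 1=0$. ∎

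*Remark:* In [4], $\bar\lambda$ is defined from the smallest nonzero eigenvalue alone. The largest eigenvalue must also be included, as $K_{n,n}$ with $n\ge3$ shows.

For the activation we use the function
$$\varphi(a,b)=\frac{(a-b)^2}{\sqrt{a^2+b^2}},\qquad\varphi(0,0)=0 .$$

**Lemma 3.3.** *If $\sigma$ is peaked, there are a function $v:\mathbb R\to\mathbb R$ and a constant $K$ such that, for all $a,b$,*
$$0\le D(a,b)-\big(v(a)-v(b)\big)^2\le K\,\varphi\big(v(a),v(b)\big)^2 .$$

*Proof.* Constants in this proof depend on $\sigma$. After translating the argument and changing the sign, we may assume $\sigma'(0)=1$. Put
$$g=1-\sigma',\qquad h=1+\sigma',\qquad \tau=\sqrt{g/h},\qquad v(x)=\int_0^x\sqrt{gh}.$$
Let $I$ be the interval between $a$ and $b$. Then $D(a,b)=\int_Ig\int_Ih$, and expanding the square below gives
$$D(a,b)-(v(a)-v(b))^2=\frac12\iint_{I\times I}h(x)h(y)\big(\tau(x)-\tau(y)\big)^2\,dx\,dy.\tag{3}$$
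This proves the lower bound.

The function $g$ vanishes only at $0$, to some finite order $2m$. Let $\omega(x)=\min(1,|x|)^m$. Definition 2.1 gives $h\asymp1$, $g\asymp\omega^2$ and $|\sigma''(x)|\lesssim\omega(x)^2/|x|$. Therefore, for $x\neq0$,
$$\tau(x)\asymp v'(x)\asymp\omega(x),\qquad|\tau'(x)|\lesssim\omega(x)/|x|,\qquad|v(x)|\lesssim|x|\,\omega(x).$$

Assume $|a|\le|b|=r$ and $\ell=|a-b|>0$, so $\ell\le2r$. We claim that
$$\sup_I\tau-\inf_I\tau\lesssim\omega(r)\,\ell/r,\qquad|v(a)-v(b)|\gtrsim\omega(r)\,\ell .$$
If $\ell\le r/2$, then $r/2\le|x|\le r$ on $I$, and both claims follow from the bounds on $\tau'$ and $v'$. If $\ell>r/2$, they follow because $\tau\lesssim\omega(r)$ on $I$ and $I$ contains the segment from $b/2$ to $b$.

So (3) is $\lesssim\omega(r)^2\ell^4/r^2$. Since $|v(a)|,|v(b)|\lesssim r\omega(r)$, we also have $\varphi(v(a),v(b))\gtrsim\omega(r)\ell^2/r$. This proves the upper bound. ∎

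In the next two lemmas, $G$ is an abelian Cayley graph, all constants are absolute, and
$$\alpha>1,\qquad\varepsilon:=(\alpha-1)\log(d+1)\le1/20 .$$
In particular, $\alpha<1.1$.

**Lemma 3.4.** *Every character satisfies $\sum_k\mu(k)\,|1-\chi(k)|^4\lesssim\varepsilon\,\lambda(\chi)^\alpha$.*

This is a fourth-moment estimate for the random walk. The proof is in Appendix A.

**Lemma 3.5.** *For every $f:\Gamma\to\mathbb R$,*
$$\sum_k\mu(k)\sum_x\varphi\big(f(x),f(x+k)\big)^2\lesssim\varepsilon\,E_\alpha(f).$$

*Proof.* We use two properties of $\varphi$. First, it is 3-Lipschitz. Indeed, in polar coordinates $\varphi=r(1-\sin2\theta)$, so $|\nabla\varphi|^2=(1-\sin2\theta)^2+4\cos^22\theta\le8$.

Second, for $m=(a+b)/2$,
$$\varphi(a,m)^2+\varphi(m,b)^2\le\tfrac25\,\varphi(a,b)^2.\tag{4}$$
This is trivial if $a=b$. Otherwise, by homogeneity and symmetry, take $(a,m,b)=(t-1,t,t+1)$. Then (4) reads
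$$\frac{4t^2+2}{4t^4+1}\le\frac{16}{5(t^2+1)},$$
or $22t^4-15t^2+3\ge0$. This holds because $15^2<4\cdot22\cdot3$.

Now define
$$H_k^2=\sum_x\varphi(f(x),f(x+k))^2,\qquad\delta_kf(x)=f(x+k)-2f(x)+f(x-k).$$
The $\mathbb R^2$-valued function
$$x\mapsto\big(\varphi(f(x-k),f(x)),\ \varphi(f(x),f(x+k))\big)$$
has norm $\sqrt2H_k$. Replace the middle value $f(x)$ by the mean of $f(x-k)$ and $f(x+k)$. Each component changes by at most $\frac32|\delta_kf(x)|$. By (4), the new function has norm at most $\sqrt{2/5}\,H_{2k}$. Thus
$$H_k\le5^{-1/2}H_{2k}+\tfrac32\|\delta_kf\| .$$
Since $H$ is bounded on the finite group $\Gamma$, iterating gives
$$H_k\le\tfrac32\sum_{j\ge0}5^{-j/2}\,\|\delta_{2^jk}f\|.\tag{5}$$

By Parseval's identity, Lemma 3.4 and $\lambda(\chi^{2^j})\le4^j\lambda(\chi)$,
$$\sum_k\mu(k)\|\delta_{2^jk}f\|^2=\sum_\chi|\hat f(\chi)|^2\sum_k\mu(k)\,|1-\chi^{2^j}(k)|^4\lesssim\varepsilon\,4^{j\alpha}E_\alpha(f).$$
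Applying Minkowski's inequality in $L^2(\mu)$ to (5), we obtain
$$\Big(\sum_k\mu(k)H_k^2\Big)^{1/2}\lesssim\sqrt{\varepsilon E_\alpha(f)}\ \sum_{j\ge0}\big(2^\alpha/\sqrt5\big)^j .$$
The series is uniformly bounded because $2^{1.1}<\sqrt5$. ∎

**Lemma 3.6.** *For each peaked $\sigma$ there is $c>0$ such that*
$$E_\alpha(\sigma(X))\le E_\alpha(X)$$
*for every abelian Cayley graph of degree $d$, every $X$, and all $1<\alpha\le1+c/\log(d+1)$.*

*Proof.* Take $c\le1/20$. It suffices to treat a single column $u$. Let $f=v(u)$ and $J(a,b)=D(a,b)-(v(a)-v(b))^2$, with $v$ from Lemma 3.3. By (2),
$$E_\alpha(u)-E_\alpha(\sigma(u))=E_\alpha(f)+\frac12\sum_k\big(\alpha p_1(k)-\mu(k)\big)\sum_xJ\big(u(x),u(x+k)\big).$$
The terms with $p_1$ are nonnegative. By Lemmas 3.3 and 3.5, the terms with $\mu$ total at most $C_0K\varepsilon E_\alpha(f)$ in absolute value, where $C_0$ is an absolute constant. The right side is thus at least $(1-C_0Kc)E_\alpha(f)$, which is nonnegative for small $c$. ∎

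Applying Lemmas 3.2 and 3.6 to each operation in a layer gives the main theorem.

**Theorem 3.7.** *Let $\sigma$ be peaked, let $G$ be an abelian Cayley graph of degree $d$, and let $1<\alpha\le1+c/\log(d+1)$. Then every GCN satisfies*
$$E_\alpha(X^{(l)})\le s_l\bar\lambda\,E_\alpha(X^{(l-1)}).$$

Cai and Wang close by asking about the Rayleigh quotient $R(X)=E(X)/\|X\|^2$. The theorem bounds it in terms of the slack in their energy bound.

**Corollary 3.8.** *In the setting of Theorem 3.7, let the columns of $X^{(0)}$ be combinations of eigenvectors with eigenvalues at most $\lambda_0$. If*
$$E(X^{(L)})\ge\eta\,E(X^{(0)})\prod_{l=1}^L(s_l\bar\lambda)>0,$$
*then $R(X^{(L)})\le\lambda_0\,\eta^{-1/(\alpha-1)}$, whatever the depth, widths and weights.*

*Proof.* Hölder's inequality in the eigenbasis gives $E(X)R(X)^{\alpha-1}\le E_\alpha(X)$. Combine this with Theorem 3.7 and $E_\alpha(X^{(0)})\le\lambda_0^{\alpha-1}E(X^{(0)})$. ∎

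Since $\alpha$ does not depend on $N$, long cycles give a statement about MLPs alone. Let $T_k$ be the Chebyshev polynomials, defined by $T_k(\cos\theta)=\cos k\theta$.

**Corollary 3.9.** *Let $\sigma$ be peaked and $\alpha=1+c/\log3$.*

1. *If an MLP $F:\mathbb R\to\mathbb R^q$ has gain $s$ and $F=\sum_kc_kT_k$ on $[-1,1]$, then $\sum_{k\ge1}k^{2\alpha}\|c_k\|^2\le s$.*
2. *For each $m\ge3$, some 1-Lipschitz function on $[-1,1]$ cannot be approximated within $1/(8m)$ by any MLP of gain less than $m^{2(\alpha-1)}/16$.*
3. *Some 1-Lipschitz $C^1$ function on $[-1,1]$ is not a uniform limit of MLPs of bounded gain.*

*Proof.* (1) On the cycle $\mathbb Z_N$, frequency $k$ has eigenvalue $\lambda_k=\frac43\sin^2(\pi k/N)$. Let $u(x)=\cos(2\pi x/N)$, so that $E_\alpha(u)=N\lambda_1^\alpha/2$. Lemmas 3.2 and 3.6 give $E_\alpha(F(u))/E_\alpha(u)\le s$. As $N\to\infty$, we have $\lambda_k/\lambda_1\to k^2$ and $\frac1N\sum_xF(u(x))e^{2\pi ikx/N}\to c_k/2$. So the contribution of frequencies $\pm k$ to the ratio tends to $k^{2\alpha}\|c_k\|^2$. All contributions are nonnegative, so every partial sum is at most $s$.

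(2) The function $f_m(x)=\int_0^xT_{m-1}$ is 1-Lipschitz. Up to a constant, it equals $\frac{T_m}{2m}-\frac{T_{m-2}}{2(m-2)}$. A uniform error of $1/(8m)$ changes each coefficient by at most $1/(4m)$. Any approximant therefore has $|c_m|\ge1/(4m)$, and (1) applies.

(3) Take $f=\sum_{j\ge2}j^{-2}f_{2^j}$. Its coefficient at $k=2^j$, $j\ge2$, is $j^{-2}2^{-j-1}$, so the series in (1) diverges. On the other hand, the bound in (1) passes to uniform limits. ∎

*Remark:* Part (1) also applies to the restriction of a multivariate MLP to any segment of length 2.

## 4 Key Differences

The proof in [4] compares the energy edge by edge, so it needs nonnegative weights and cannot distinguish between activations. Lemma 3.6 uses a further property: a peaked activation cannot shrink one distance without also shrinking others. The next theorem identifies the exact boundary.

A *quadratic energy* is a positive semidefinite form $Q(X)=\sum_{i<j}w_{ij}\|x_i-x_j\|^2$ with real weights. It is a *Dirichlet energy* if all $w_{ij}\ge0$. It is *monotone* if $Q(\sigma(X))\le Q(X)$ for all $X$.

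**Theorem 4.1.** *For any activation with Lipschitz constant 1, the following are equivalent.*

(a) *No constant $M$ satisfies $D(a,b)\le M\big(D(a,z)+D(z,b)\big)$ for all $a,b,z\in\mathbb R$.*

(b) *Every monotone quadratic energy is a Dirichlet energy.*

(c) *Every 1-Lipschitz map $\mathbb R^p\to\mathbb R^q$ is a locally uniform limit of MLPs of gain at most 1.*

The proof is in Appendix A.

Condition (a) holds for ReLU, Leaky ReLU, ELU and Softplus. For each of them, $e(x)=x-\sigma(x)$ is nondecreasing and nonconstant, with a finite limit $e_\infty$ at $+\infty$. As $b\to\infty$, we have $D(a,b)/(2b)\to e_\infty-e(a)$. The three-point inequality would then give $e_\infty-e(a)\le M(e_\infty-e(z))$ for all $a,z$. Letting $z\to\infty$ would force $e$ to be constant.

In a connected regular graph, $E_\alpha$ with $1<\alpha<2$ gives each non-adjacent pair the weight $-\sum_ta_t(P^t)_{ij}<0$. So for these four activations, the inequality of Lemma 3.6 fails on *every* connected regular graph that is not complete.

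**Over-smoothing.** Earlier analyses of the Rayleigh quotient, such as [7, 8], mainly concern linear propagation. Fractional Laplacians appear in [9] as propagation operators. Here the propagation is unchanged, and only the energy is fractional.

**Norm-bounded networks.** The universality of spectrally constrained ReLU networks is due to Goujon [6], who also works with finite point configurations. Murari, Furuya and Schönlieb [10] prove vector-valued universality for several architectures, including spline and absolute-value networks. Depth requirements are studied in [11]. The spectral-norm obstructions in [12, 13] concern exact representation at gain 1, whereas Corollary 3.9 excludes approximation at every finite gain. Its closest analogue is the depth-independent bound on second-order variation for ReLU networks under $\infty$-norm constraints [14].

**Analysis.** The function $v$ and the lower bound in Lemma 3.3 come from the usual proof of the Stroock–Varopoulos inequality [15]. Bourdaud and Meyer [16] showed that truncation is bounded on the Sobolev spaces $H^\alpha$ for $\alpha<3/2$, and Lemma 3.5 is an estimate of that kind. Musina and Nazarov [17] showed that, for $1<\alpha<3/2$, taking the absolute value increases the energy of a sign-changing function. Boundedness would lose a constant factor at every activation. Our conclusions are independent of depth because the constant in Lemma 3.6 is exactly 1.

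## 5 Examples

Three examples show the role of the hypotheses.

**ReLU can move energy to high frequencies without loss.** On $\mathbb Z_N$, let $X(x)=e^{2\pi ix/N}\in\mathbb R^2$. The map $re^{i\theta}\mapsto re^{im\theta}/m$ is 1-Lipschitz, so it is a limit of ReLU MLPs of gain at most 1. Applied to $PX$, it gives a signal $Y$ with
$$\frac{E(Y)}{E(X)}=\frac{(1-\lambda_1)^2\lambda_m}{m^2\lambda_1}\to1,\qquad\frac{R(Y)}{R(X)}=\frac{\lambda_m}{\lambda_1}\to m^2$$
as $N\to\infty$. Since $m$ is arbitrary, Corollary 3.8 has no analogue for ReLU networks with biases.

**The order cannot exceed $3/2$.** Suppose the inequality of Lemma 3.6 held for Tanh on all cycles with some $\alpha>3/2$. The MLPs $\tanh(Mx)/M$ have gain 1. By the proof of Corollary 3.9 and the Sobolev embedding, the functions $\tanh(M\cos\theta)/M$ would have equicontinuous derivatives. But these derivatives equal $-1$ at $\pi/2$ and tend to $0$ at all nearby points as $M\to\infty$.

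**Regularity of the graph is not enough.** Take two equal complete binary trees, join their roots, and connect the leaves of each tree in a cycle. This graph is 3-regular with diameter $O(\log N)$, so its spectral gap is $\gtrsim1/(N\log N)$ [18, Lemma 1.9]. Solve $\tilde\Delta f=\pm2/N$, with the positive sign on the first tree. For fixed $1<\alpha<2$,
$$E_\alpha(f)\lesssim N^{-1}(N\log N)^{2-\alpha}\to0 .$$
The function $f/4$ is the potential of a unit current. So $f$ changes by at most 4 along every edge, and by exactly 4 between the roots. Add a constant so that $f=5$ at the first root. Its neighbors then have values in $[1,9]$, one of which is 1, and their mean tends to 5. Since Tanh is strongly concave on $[1,9]$, the value of $\tilde\Delta\tanh f$ at this root stays away from zero. Hence $E_\alpha(\tanh f)\ge2^{\alpha-2}\|\tilde\Delta\tanh f\|^2$ does not tend to zero.

## 6 Conclusion

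On abelian Cayley graphs, peaked activations obey an energy inequality of order strictly above one, while ReLU does not. This limits the Rayleigh quotient of deep GCNs, and the regularity it forces on MLPs persists at every depth.

Some questions remain open. 1) Our constant $c$ is small and not optimized. For Tanh on cycles, the supremum of the valid orders lies in $(1,3/2]$, and we have not determined it. 2) We do not know whether the factor $\log(d+1)$ is needed. 3) The last example has a bottleneck, so the theorem may extend to vertex-transitive graphs or graphs of nonnegative curvature.

## Appendix A: Missing Proofs

*Proof of Lemma 3.4.* Write $\lambda=\lambda(\chi)$ and $n=d+1$. If $\lambda=0$, then $\chi=1$ on the support of $\mu$, so assume $\lambda>0$.

For $g\sim p_1$, let $\theta\in[-\pi,\pi]$ be the argument of $\chi(g)$, with a random sign when $\chi(g)=-1$. Then $\theta$ is symmetric. Since $1-\cos\theta\ge2\theta^2/\pi^2$, we have $\mathbb E\theta^2\le5\lambda$. Each value of $|\theta|$ has probability at least $1/n$, so $\theta^2\le10\min(1,n\lambda)$. For independent copies $\theta_i$,
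$$\mathbb E_{k\sim p_t}|1-\chi(k)|^4\le\mathbb E(\theta_1+\dots+\theta_t)^4\le75t^2\lambda^2+50t\lambda\min(1,n\lambda).$$
Use this bound for $t\le1/\lambda$ and the trivial bound 16 for $t>1/\lambda$. By (1),
$$\sum_k\mu(k)|1-\chi(k)|^4\lesssim(\alpha-1)\lambda^\alpha\Big(1+\lambda^{1-\alpha}\min(1,n\lambda)\log_+(1/\lambda)\Big).$$
Our assumption on $\alpha$ gives $n^{\alpha-1}\le e$. If $\lambda\ge1/n$, the second term in parentheses is at most $e\log n$. If $\lambda=y/n$ with $y<1$, it is at most $e\,y^{0.9}(\log n+\log(1/y))\lesssim\log n$. ∎

*Proof of Theorem 4.1.* **(c)⇒(b).** As in Lemma 3.2, a monotone quadratic energy is not increased by an MLP of gain at most 1. By (c), it is not increased by any 1-Lipschitz map. Take a regular simplex and slightly shorten only the edge $ij$. By Kirszbraun's theorem, this contraction extends to a 1-Lipschitz map. Hence $w_{ij}\ge0$.

**(b)⇒(a).** Suppose the three-point inequality holds, without loss of generality with $M\ge2$. Then
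$$M\|x_1-x_3\|^2+M\|x_3-x_2\|^2-\|x_1-x_2\|^2$$
is positive semidefinite and monotone, and it has a negative weight.

**(a)⇒(c).** Let $\mathcal F$ be the class of locally uniform limits of MLPs of gain at most 1. It is closed under composition. Its members are 1-Lipschitz, so it suffices to approximate the target map at finitely many distinct points $x_1,\dots,x_N$.

*Step 1: a basic move.* For $\|B\|_2\le1$, $\rho>0$ and any $b$, we claim that $\mathcal F$ contains
$$x\mapsto\big(x(I-BB^T)^{1/2},\ \rho\,\sigma(xB/\rho+b)\big).\tag{6}$$
Let $y=x(I-BB^T)^{1/2}$. The map sending $x$ to $xB$ together with $m$ copies of $y/\sqrt m$ is an isometry. Multiply by $1/\rho$, add the bias $b$ to the first block and a scalar $b_0$ to the copies, apply $\sigma$, and multiply by $\rho$. Finally, sum the copies with weights $1/\sqrt m$ and subtract a constant.

This MLP has gain at most 1. If $\sigma$ is differentiable at $b_0$, the summed copies tend to $\sigma'(b_0)y$ as $m\to\infty$. Letting $|\sigma'(b_0)|\to1$ and correcting the sign proves the claim.

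If $x_iB/\rho+b=(u_i^1,\dots,u_i^r)$, then (6) reduces $\|x_i-x_j\|^2$ by exactly $\rho^2\sum_hD(u_i^h,u_j^h)$.

*Step 2: the available reductions.* For $u\in\mathbb R^N$, let $D^u=(D(u_i,u_j))_{i<j}$. Take $u_i=a$, $u_j=b$, and all other entries equal to $z$. By (a), positive multiples of such vectors $D^u$ approach the coordinate vector of the pair $ij$. Hence every nonnegative vector is a limit of vectors $\kappa\sum_{h=1}^rD^{u^h}$, with $\kappa>0$ and repetitions allowed.

*Step 3: general position.* Shrink the target values $y_i$ slightly, so that all their distances are strictly smaller than those of the $x_i$. Append small coordinates, to be discarded at the end, to make the $y_i$ affinely independent.

By (a), $\sigma$ is not affine. Being Lipschitz, it is not a polynomial. So the vectors $(\sigma(x_iw+b))_i$ span $\mathbb R^N$ [19]. Collect a spanning family of weights $w$ into a matrix $W$. For small $\rho$, the move (6) with $B=\rho W$ makes the $x_i$ affinely independent and preserves the strict inequalities.

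*Step 4: moving to the target.* Let $\mathcal O$ be the set of squared-distance vectors of affinely independent configurations. It is open and convex, being linearly isomorphic to the cone of positive definite Gram matrices. Let $\xi,\zeta\in\mathcal O$ correspond to $(x_i)$ and $(y_i)$. By Step 2, we can choose
$$\zeta'=\xi-\kappa\sum_{h=1}^rD^{u^h}\in\mathcal O$$
arbitrarily close to $\zeta$.

The Gram matrices along the segment $[\xi,\zeta']$ are uniformly positive definite. So there is a constant $M'$ such that every configuration $(x_i')$ on this segment admits $W,b$ with $x_i'W+b=(u_i^1,\dots,u_i^r)$ and $\|W\|_2\le M'$. Take $\rho^2=\kappa/n$, with $n$ so large that $\rho M'\le1$. Then $n$ moves (6), each with $B=\rho W$ for the current configuration, lead from $\xi$ to $\zeta'$. Since $\zeta'$ is arbitrarily close to $\zeta$, a final affine map of norm at most 1 places the points arbitrarily close to the $y_i$. ∎
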